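# A Fast Approximation Scheme for the LP Relaxation of the Complete Set Packing Problem with Supermodular Bids

Claude

*Autonomous unpublished manuscript*

We study the LP relaxation of the complete set packing problem (CSPP), which has a column for every subset of $n$ objects. For spectrum auctions with quadratic synergies and $n$ bidders, Nguyen showed that a violated dual constraint can be found in $O(n^2\log n)$ time, and hence that the ellipsoid method solves the relaxation in polynomial time. We give a deterministic algorithm that finds primal and dual solutions with relative gap at most $\epsilon$ in $\tilde O(N/\epsilon)$ real arithmetic operations, where $N$ is the input size. Up to logarithmic factors, the whole relaxation is thus approximated at the cost of $1/\epsilon$ constraint generation steps. The algorithm applies to any $m$ bidders with non-negative supermodular valuations. It uses $\epsilon^{-1}\,\mathrm{polylog}(mn/\epsilon)$ rounds, in each of which the bidders report their demand at all multiples of one price vector. This extends the $1/\epsilon$ rate recently obtained for explicit packing LPs to a class with exponentially many columns. We also reduce the cost of exact constraint generation in Nguyen's setting to $O(n^2)$.

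*Key words:* Set Packing Problem; Combinatorial Auctions; Winner Determination Problem; Supermodular Valuations; Accelerated Methods.

## 1. Introduction and Literature Review

### 1.1. The Complete Set Packing Problem (CSPP)

Let $\mathcal N=\{1,\dots,n\}$ be a set of objects, and let bidder $i\in\{1,\dots,m\}$ have a valuation $u_i:2^{\mathcal N}\to\mathbb R_{\ge0}$ with $u_i(\emptyset)=0$. The payoff of a subset is the highest bid on it, and the CSPP asks for disjoint subsets of maximum total payoff. We write $\mathbf e$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S$, and $y(S)=\sum_{j\in S}y_j$. The LP relaxation and its dual are

$$\mathbf{CSPP_{LP}}:\quad \max_{x\ge0}\ \mathrm{val}(x):=\sum_{i,S}u_i(S)x_{iS}\quad\text{s.t.}\quad \mathrm{load}(x):=\sum_{i,S}x_{iS}\mathbf 1_S\le\mathbf e,$$

$$\mathbf{CSPP_{LPD}}:\quad \min_{y\ge0}\ \mathbf e^ty\quad\text{s.t.}\quad y(S)\ge u_i(S)\quad\forall i,S.$$

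Their common value $f^*_{LP}$ is an upper bound on the payoff of every packing. An *$\epsilon$-optimal pair* consists of feasible solutions $x$ and $y$ with $\mathrm{val}(x)\ge(1-\epsilon)\mathbf e^ty$.

Throughout, the valuations are *supermodular*:
$$u_i(S\cup S')+u_i(S\cap S')\ge u_i(S)+u_i(S')\quad\forall S,S'\subseteq\mathcal N.$$
Being non-negative and zero on $\emptyset$, they are also monotone.

### 1.2. The Winner Determination Problem in Spectrum Auctions

In the model treated by Nguyen [15], frequency $j$ has a value $v_j>0$. Bidder $i$ has a set $\phi_i$ of frequencies of interest and a synergy parameter $\mu_i\ge0$, and bids

$$u_i(S)=v(S)+\mu_i\,v(S\cap\phi_i)^2.\tag{1}$$

The input has size $N=n+m+\sum_i|\phi_i|$. The relaxation supplies both the upper bound and the candidate subsets for the packing heuristic of [15]. For $m=n$, Theorem 2 of that paper solves the constraint generation problem $\max_{i,S}\{u_i(S)-y(S)\}$ in $O(n^2\log n)$ time. Theorem 3 there deduces, through the ellipsoid method, that $\mathbf{CSPP_{LPD}}$ is solvable in polynomial time.

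### 1.3. Methods for Solving the LP Relaxation

Several general methods are faster than the ellipsoid method. We quote their costs for model (1) with $m=n$, writing $\tilde O$ to hide powers of $\log(mn/\epsilon)$.

The cutting plane method of Jiang et al. [11] makes $\tilde O(n)$ constraint generation calls and takes $\tilde O(n^3)$ time. The multiplicative weights method of Garg and Könemann [10], organised in phases as by Fleischer [8], makes $\tilde O(n/\epsilon^2)$ successive calls to individual bidders and takes $\tilde O(n^2/\epsilon^2)$ time. Abraham et al. [1] give a compact formulation for hypergraph valuations, which has $\Theta(n^3)$ variables on dense instances of (1). They also round it within a factor of two when all synergies are pairwise.

For packing LPs with an explicit matrix, a $1/\epsilon$ rate is available. Allen-Zhu and Orecchia [2] obtain it with a randomised sequential algorithm. Diakonikolas and Kornowski [6] recently obtained it with a deterministic parallel algorithm based on matrix-vector products. The work of both methods is nearly proportional to the number of non-zero entries, which is exponential for the CSPP.

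The result of [6] is the closest to ours. An explicit list of bids corresponds to single-minded bidders, and we claim nothing new in that case. To our knowledge, the rate was not known for general supermodular bidders or for model (1).

### 1.4. Contributions

Let $\Lambda=\log(4mn/\epsilon)$. Running times count operations on real numbers, with $\exp$ and $\log$ at unit cost. Our results are as follows.

1. For arbitrary non-negative supermodular valuations, we find an $\epsilon$-optimal pair deterministically in $O(\epsilon^{-1}\Lambda^4\log\Lambda)$ rounds (Theorem 1). In a round, one price vector $q$ is announced, and each bidder reports its demand at all prices $\lambda q$, $\lambda>0$.

2. For model (1), we solve the constraint generation problem exactly in $O(N+n\log n)$ time (Theorem 2). This is $O(n^2)$ when $m=n$, which is linear in the size of a dense input.

3. For model (1), we find an $\epsilon$-optimal pair in $\tilde O(N/\epsilon)$ time. The same holds when each bid is a non-negative convex function of a non-negative weighted sum of the objects (Theorem 3). For $m=n$, this replaces $\tilde O(\min\{n^2/\epsilon^2,\,n^3\})$ by $\tilde O(n^2/\epsilon)$. At $\epsilon=n^{-1/2}$, for example, the exponent falls from $3$ to $5/2$.

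The first and third results concern approximate solutions. For $m=n$ and $\epsilon$ below about $1/n$, the cutting plane bound remains better.

Several ingredients are standard. Demand chains are the principal partitions underlying Fujishige's lexicographically optimal base [9], also called density decompositions [5]. Our iteration has the accelerated form of Nesterov [14] and of Auslender and Teboulle [3]. Smoothing a packing LP by high powers appears in Diakonikolas and Orecchia [7].

The new difficulty is that a bidder's preferred bundles split and merge as prices move, so the curvature of the smoothed problem changes abruptly. We show that the resulting error, in all $n$ coordinates together, is controlled by the slope of a single function of one variable (Lemma 3). A short line search then finds a step for which this error is affordable (Lemma 4).

Section 2 develops the algorithm. Section 3 applies it to spectrum auctions, and Section 4 concludes.

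## 2. Fast Approximation Algorithm for Solving the LP Relaxation

We may assume that some valuation is non-zero, and we scale so that $\max_iu_i(\mathcal N)=1$. A single bid on $\mathcal N$ is primal feasible and $\mathbf e$ is dual feasible, so

$$1\le f^*_{LP}\le n.\tag{2}$$

### 2.1. Alternative Formulation through Demand Chains

Fix a bidder with valuation $u$, and let $U(q)=\max_S\{u(S)-q(S)\}$ for $q\in\mathbb R^n$. The following facts are classical [9, 18], and we prove them in the form needed.

**LEMMA 1.**

(i) *There is a unique smallest maximiser $D(q)$ of $u(S)-q(S)$. If $q\le q'$, then $D(q')\subseteq D(q)$.*

(ii) *For $q>0$, the sets $D(\lambda q)$, $\lambda>0$, form a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_r$. Put*
$$B_l=S_l\setminus S_{l-1},\qquad w_l=u(S_l)-u(S_{l-1}),\qquad \rho_l=w_l/q(B_l).$$
*Then $\rho_1>\dots>\rho_r>0$, $\sum_lw_l=u(\mathcal N)$, and*
$$D(\lambda q)=\bigcup_{l:\rho_l>\lambda}B_l,\qquad U(\lambda q)=\sum_l\max\{0,\,w_l-\lambda q(B_l)\}.$$

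(iii) *Any segment of positive price vectors can be cut at finitely many points so that the chain is constant on each remaining open interval.*

*Proof* (i) Let $q\le q'$, and let $S$ and $S'$ be maximisers at $q$ and $q'$ respectively. Then
$$u(S')-u(S\cap S')\le u(S\cup S')-u(S)\le q(S'\setminus S)\le q'(S'\setminus S),$$
so $S\cap S'$ is a maximiser at $q'$. The case $q=q'$ gives the first claim, and the general case gives the second.

(ii) The function $\lambda\mapsto U(\lambda q)$ is convex and piecewise linear. It vanishes for large $\lambda$ and tends to $u(\mathcal N)$ as $\lambda\to0$. Its right derivative is $-q(D(\lambda q))$, because the smallest maximiser is also the cheapest. The sets $D(\lambda q)$ are nested by (i), so they correspond one to one with the linear pieces. Equating adjacent pieces shows that the breakpoints are the $\rho_l$, and the formulas follow.

(iii) By (ii), the points $(q(S_l),u(S_l))$ are the vertices of the rising part of the upper concave envelope of all points $(q(S),u(S))$. No other set gives the same point as $S_l$, since such a set would be a maximiser containing $S_l$ and having the same price. The chain is therefore determined by the signs of the differences $q(S)-q(S')$ and of the orientation determinants of triples of points. These are finitely many linear functions of $q$. On a segment, each is identically zero or has at most one zero. □

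We call the $B_l$ the *blocks* of the bidder at $q$. In one *round*, a vector $q>0$ is announced and every bidder returns its blocks and their increments $w_l$. This is more than a single demand query, but it can be computed in polynomial time from the values of $u$ [9]. One initial round reveals the numbers $u_i(\mathcal N)$ needed for scaling.

Fix an exponent $k>1$. With sums running over the blocks of all bidders at $q$, define

$$V(q)=\frac1{k-1}\sum_Bw_B\rho_B^{k-1},\qquad X(q)=\sum_B\rho_B^k\,\mathbf 1_B.$$

Define also a vector $x(q)\ge0$ by giving the set $S_l$ in each bidder's chain the weight $\rho_l^k-\rho_{l+1}^k$, where $\rho_{r+1}=0$. We regard $X(q)$ as a smoothed total demand.

**LEMMA 2.** *On the positive orthant, the following hold.*

(i) *$X(\lambda q)=\lambda^{-k}X(q)$, and $q\le q'$ implies $X(q')\le X(q)$.*

(ii) *$V$ is convex and continuously differentiable, with $\nabla V=-X$ and $X(q)^tq=(k-1)V(q)$.*

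(iii) *$\mathrm{load}(x(q))=X(q)$ and $\mathrm{val}(x(q))=\sum_Bw_B\rho_B^k$.*

(iv) *If $X(q)\le M\mathbf e$ with $M>0$, then $M^{1/k}q$ is feasible for $\mathbf{CSPP_{LPD}}$.*

*Proof* Integrating the formulas of Lemma 1(ii) gives
$$V(q)=k\sum_i\int_0^\infty U_i(\lambda q)\lambda^{k-2}\,d\lambda,\qquad X(q)=k\sum_i\int_0^\infty\mathbf 1_{D_i(\lambda q)}\lambda^{k-1}\,d\lambda.$$
The second formula and Lemma 1(i) prove (i).

If $(1-\delta)q\le q'\le(1+\delta)q$, then (i) places $X(q')$ between $(1+\delta)^{-k}X(q)$ and $(1-\delta)^{-k}X(q)$. Hence $X$ is continuous. Integrating the inequality
$$U_i(\lambda q')\ge U_i(\lambda q)-\lambda\mathbf 1_{D_i(\lambda q)}^t(q'-q)$$
shows that $-X(q)$ is a subgradient of $V$ at every $q$. Thus $V$ is convex and continuously differentiable. The last identity in (ii) follows from $\rho_Bq(B)=w_B$.

Part (iii) follows by summation by parts. In (iv), every $\rho_B$ is at most $M^{1/k}$. So $U_i(M^{1/k}q)=0$ for all $i$, which is dual feasibility. □

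### 2.2. Bounding the Linearisation Error

Write
$$\Delta(q',q)=V(q')-V(q)+X(q)^t(q'-q)\ge0$$
for the error of linearising $V$ at $q$.

This error cannot be read off from the curvature at $q$. For example, take $u(S)=b(S)^2$ with $b=(1,\alpha)$, and prices with $q_2\ge\alpha q_1$. The block containing object 2 has
$$\rho=\min\Big\{\frac{(1+\alpha)^2}{q_1+q_2},\ \frac{2\alpha+\alpha^2}{q_2}\Big\}.$$
When the block splits, the sensitivity of $X_2$ to $q_2$ jumps by a factor of order $1/\alpha$. The next lemma accounts for all such events at once.

Given $p,y>0$, define for $0\le s\le1$
$$q^s=(1-s)p+sy,\qquad \psi(s)=V(q^s).$$
The function $\psi$ is convex, and $\psi'(s)=-X(q^s)^t(y-p)$.

**LEMMA 3.** *Let $0<\gamma\le\tau$, $\tau+\gamma\le1$ and $k\gamma\le1/2$. Suppose that $X(q^s)\le M\mathbf e$ whenever $|s-\tau|\le\gamma$. Put $q=q^\tau$ and $J=\psi'(\tau+\gamma)-\psi'(\tau-\gamma)$. Then every vector $d$ with $|d_j|\le\gamma y_j$ for all $j$ satisfies*

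$$\Delta(q+d,q)\le\frac52\,kM\sum_j\frac{d_j^2}{y_j}+2\gamma J.$$

*Proof* We first bound the fall in demand along the line $q^s$. On an interval where all chains are constant, put $g_B=(y(B)-p(B))/q^s(B)$. Differentiation gives
$$-\frac{d}{ds}X(q^s)=k\sum_Bg_B\rho_B^k\mathbf 1_B,\qquad \psi''(s)=k\sum_Bg_B\rho_B^k\,(y(B)-p(B)).$$
Every term of the second sum is non-negative.

Call a block *heavy* if $y(B)>2p(B)$. A heavy block has $g_B>0$ and $y(B)\le2(y(B)-p(B))$. Any other block has $g_B\le1$, because either $y(B)\le p(B)$ or $q^s(B)\ge p(B)\ge y(B)-p(B)$. With $H(s)=k\sum_{B\text{ heavy}}g_B\rho_B^k\mathbf 1_B\ge0$, we obtain
$$-\frac d{ds}X(q^s)\le kX(q^s)+H(s),\qquad y^tH(s)\le2\psi''(s).$$

By Lemma 1(iii) and the continuity of $X$, these inequalities can be integrated. Put $\bar H=\int_{\tau-\gamma}^{\tau+\gamma}H(s)\,ds$. For $\tau-\gamma\le s\le s'\le\tau+\gamma$, we get

$$X(q^s)-X(q^{s'})\le kM(s'-s)\mathbf e+\bar H,\qquad y^t\bar H\le2J.\tag{3}$$

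Next let $0\le\sigma\le\gamma$. We have
$$q\pm\sigma y=(1\pm\sigma)q^{s_\pm},\qquad s_\pm=\frac{\tau\pm\sigma}{1\pm\sigma},$$
and $\tau-\sigma\le s_-\le\tau\le s_+\le\tau+\sigma$ because $\sigma\le\tau$. Since $k\sigma\le1/2$, we also have $(1-\sigma)^{-k}\le1+2k\sigma$ and $(1+\sigma)^{-k}\ge1-k\sigma$. Lemma 2(i) and (3) now give

$$X(q-\sigma y)-X(q+\sigma y)\le X(q^{s_-})-X(q^{s_+})+3kM\sigma\mathbf e\le5kM\sigma\mathbf e+\bar H.\tag{4}$$

Finally, move from $q$ to $q+d$ along the path
$$r_j(\sigma)=q_j+\mathrm{sgn}(d_j)\min\{|d_j|,\sigma y_j\},\qquad0\le\sigma\le\gamma.$$
Both $q$ and $r(\sigma)$ lie between $q-\sigma y$ and $q+\sigma y$. By monotonicity, $|X_j(q)-X_j(r(\sigma))|$ is at most the $j$th coordinate of the left side of (4). Therefore

$$\begin{aligned}\Delta(q+d,q)&=\sum_j\mathrm{sgn}(d_j)\,y_j\int_0^{|d_j|/y_j}\big(X_j(q)-X_j(r(\sigma))\big)\,d\sigma\\&\le\sum_jy_j\int_0^{|d_j|/y_j}(5kM\sigma+\bar H_j)\,d\sigma\\&\le\frac52kM\sum_j\frac{d_j^2}{y_j}+\gamma\,y^t\bar H.\end{aligned}$$

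The second inequality of (3) completes the proof. □

### 2.3. The Algorithm

Given $0<\epsilon<1$, put $\eta=\epsilon/10$. Let $L$ be the least integer with $L\ge10$ and

$$2^L\ge20mn^2L^2/\eta^2,\tag{5}$$

so that $L=O(\Lambda)$. The remaining parameters are

$$k=\frac L\eta,\quad M=3L,\quad\theta=\frac1{48kL^2},\quad\gamma=\frac\theta{2L},\quad\beta=\frac\eta n,\quad T=\Big\lceil\frac L\theta\Big\rceil.$$

---

**Algorithm 1** Accelerated Price Adjustment for Solving the LP Relaxation

**Initialisation:** Set $p=2\mathbf e$, $Z=\mathbf e$, $y=\beta\mathbf e$ and $\bar x=0$.

**repeat** $T$ times

1. For $r=0,\dots,L$, let $s_r=\theta(1+r/L)$ and $K_r=\eta+\psi'(s_r)-\psi'(s_0)$, to be evaluated only when needed. Set $a=0$ and $b=L$. While $b-a>1$, let $c=\lfloor(a+b)/2\rfloor$, and set $b=c$ if $K_c\le2^{c-a}K_a$ and $a=c$ otherwise.

2. Set $\tau=(s_a+s_b)/2$ and announce $q=(1-\tau)p+\tau y$.

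3. Replace $(\bar x,Z,y,p)$ by
$$\bar x'=(1-\tau)\bar x+\tau x(q),\qquad Z'_j=\max\{1,\ (1-\tau)Z_j+\tau X_j(q)\},$$
$$y'_j=\beta\exp\big(k(Z'_j-1)\big),\qquad p'=(1-\tau)p+\tau y'.$$

**end repeat**

**Return** $\hat x=\bar x/(1+\eta)$ and $\hat y=\exp(\eta)\big((1-\theta)p+\theta y\big)$.

---

The vector $Z$ is a running average of demand, truncated below at one. The price $y$ responds exponentially to excess demand, and $p$ is its running average.

Step (**1**) looks for a window in which the slope of $\psi$ rises by at most $\eta$ plus its rise over all earlier windows. Such a window exists by the pigeonhole argument familiar from region growing [12]. The following lemma charges the term $2\gamma J$ of Lemma 3 to the earlier rise.

**LEMMA 4.** *Suppose that $X(q^s)\le M\mathbf e$ for $\theta\le s\le2\theta$, and that $\mathbf e^t(p+y)\le6nk$. Then steps (1) and (2) give $[\tau-\gamma,\tau+\gamma]\subseteq[\theta,2\theta]$, and $J=\psi'(\tau+\gamma)-\psi'(\tau-\gamma)$ satisfies*
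$$2\gamma J\le(1-\tau)\Delta(p,q)+\tau\eta.$$

*Proof* We have $K_0=\eta$. By the hypotheses and (5),
$$K_L\le\eta+M\|y-p\|_1\le\eta+18nL^2/\eta\le2^LK_0.$$
The bisection preserves the inequality $K_b\le2^{b-a}K_a$. It ends with $b=a+1$, and then $[\tau-\gamma,\tau+\gamma]=[s_a,s_b]$. Since $\psi'$ is non-decreasing,
$$J=K_b-K_a\le K_a\le\eta+\psi'(\tau)-\psi'(\theta).$$
On the other hand,
$$\Delta(p,q)=\int_0^\tau\big(\psi'(\tau)-\psi'(s)\big)\,ds\ge\theta\big(\psi'(\tau)-\psi'(\theta)\big).$$
Thus $2\gamma J=\theta J/L\le(\Delta(p,q)+\theta\eta)/L$. The claim follows from $1/L\le1-\tau$ and $\theta\le\tau$. □

### 2.4. Finding Primal and Dual Solutions

For the analysis, introduce a number $W$ that starts at zero and is updated by
$$W'=(1-\tau)W+\tau kV(q).$$

The increments $w_B$ of all bidders sum to at most $m$. So the blocks with $\rho_B<1-\eta$ contribute at most $m(1-\eta)^k\le m\exp(-L)\le\eta$ to $(1-\eta)\sum_Bw_B\rho_B^{k-1}$. By Lemma 2(iii) and $1/k\le\eta$,
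$$\mathrm{val}(x(q))\ge(1-\eta)(k-1)V(q)-\eta\ge(1-\eta)^2kV(q)-\eta.$$
By induction, at all times

$$\mathrm{load}(\bar x)\le Z,\qquad\mathrm{val}(\bar x)\ge(1-\eta)^2W-\eta.\tag{6}$$

We measure progress by the potential

$$G=V(p)+\Big(1-\frac1k\Big)\mathbf e^tp+\frac1k\,\mathbf e^ty-W.$$

Let $\tilde q$ denote the most recent vector announced in step (**2**), with $\tilde q=p$ initially.

**LEMMA 5.** *Initially and after every iteration:*

(a) $G\le3n$;

(b) $Z\le(1+\eta)\mathbf e$ *and* $\mathbf e^t(p+y)\le6nk$;

(c) $p\ge\tilde q-\theta y$;

(d) $X_j(\tilde q)\le3+2k(Z_j-1)$ *for all $j$;*

(e) $X(q^s)\le M\mathbf e$ *for $\theta\le s\le2\theta$.*

*Moreover, every iteration satisfies $G'\le(1-\tau)G+2\tau\eta$.*

*Proof* We first show that (b)–(d) imply (e). For $\theta\le s\le2\theta$, property (c) gives $q^s\ge(1-s)\tilde q$. By Lemma 2(i), Bernoulli's inequality, (d) and (b),

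$$(1-ks)X_j(q^s)\le X_j(\tilde q)\le3+2L.\tag{7}$$

Since $ks\le1/(24L^2)$ and $L\ge10$, this gives (e).

Initially every block at $p$ has $\rho_B\le1/2$. Each object lies in at most $m$ blocks, so $X(p)\le m2^{-k}\mathbf e\le\mathbf e$. Hence $V(p)\le2n/(k-1)$, and (a)–(d) follow because $k\ge100$.

Now assume (a)–(e) at the start of an iteration, and write $X=X(q)$.

*The step is short.* Both $X_j$ and $Z_j$ lie in $[0,M]$, and $Z_j\ge1$. Hence $|Z_j'-Z_j|\le\tau M$ and
$$|\ln(y_j'/y_j)|\le2k\theta M=\frac1{8L},\qquad\text{so that}\qquad|y'_j-y_j|\le\frac{y_j}{4L}.$$
The vector $d=p'-q=\tau(y'-y)$ therefore satisfies $|d_j|\le\gamma y_j$. Put $Q=\sum_j(y'_j-y_j)^2/y_j$. Lemmas 3 and 4 give

$$\Delta(p',q)-(1-\tau)\Delta(p,q)\le\frac52kM\tau^2Q+\tau\eta\le\frac Q{8k}+\tau\eta,\tag{8}$$

where the last step uses $k\tau\le1/(24L^2)$.

*The potential contracts.* By Lemma 2(ii), $kV(q)=V(q)+X^tq$. Expanding $V(p')$ and $V(p)$ about $q$, and using $p'-(1-\tau)p=\tau y'$, gives
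$$V(p')-(1-\tau)V(p)-\tau kV(q)=\Delta(p',q)-(1-\tau)\Delta(p,q)-\tau X^ty'.$$
Consequently,

$$G'-(1-\tau)G=\Delta(p',q)-(1-\tau)\Delta(p,q)+\sum_j\Big[\tau(1-X_j)y'_j+\frac{1-\tau}k(y'_j-y_j)\Big].\tag{9}$$

Let $\zeta_j=Z'_j-(1-\tau)Z_j-\tau X_j$. This number lies in $[0,\tau]$ and is positive only if $Z_j'=1$, in which case $y_j'=\beta$. So $\zeta_jy'_j\le\tau\beta$. Since $Z_j'\ge1$,
$$\tau(1-X_j)\le\tau(Z'_j-X_j)=\zeta_j-\frac{1-\tau}k\ln\frac{y'_j}{y_j}.$$
The $j$th bracket in (9) is therefore at most
$$\tau\beta-\frac{1-\tau}k\Big(y'_j\ln\frac{y'_j}{y_j}-y'_j+y_j\Big)\le\tau\beta-\frac{(y'_j-y_j)^2}{8k\,y_j}.$$
Here we used $\tau\le1/2$ and the inequality $t\ln t-t+1\ge(t-1)^2/4$ for $0<t\le2$. Summing over $j$ and applying (8) yields $G'\le(1-\tau)G+2\tau\eta$. In particular, (a) is preserved.

*The other properties are preserved.* We have $Z'\le Z+\tau M\mathbf e\le2\mathbf e$, so $\bar x'/2$ is feasible. By (2) and (6),
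$$W'\le\frac{2n+\eta}{(1-\eta)^2}\le3n.$$
As $V\ge0$, it follows that
$$\frac1k\,\mathbf e^t(p'+y')\le G'+W'\le6n.$$
Hence $\exp(k(Z'_j-1))\le6nk/\beta=6n^2L/\eta^2\le\exp(L)$ by (5). This means $Z'_j\le1+\eta$, which completes (b).

For (c), note that $p'=q+d\ge q-\gamma y\ge q-\theta y'$.

For (d), there is nothing to prove if $X_j\le3$. Otherwise $Z_j\le X_j/2$, so $Z'_j-Z_j\ge\tau X_j/2$. Applying (7) at $s=\tau$,
$$X_j\le X_j(\tilde q)+k\tau X_j\le3+2k(Z_j-1)+2k(Z'_j-Z_j)=3+2k(Z'_j-1).$$
Property (e) then follows as before. □

**THEOREM 1.** *Let the valuations be non-negative and supermodular, with $u_i(\emptyset)=0$, and let $0<\epsilon<1$. Algorithm 1 returns an $\epsilon$-optimal pair for $\mathbf{CSPP_{LP}}$ and $\mathbf{CSPP_{LPD}}$ after $O(\epsilon^{-1}\Lambda^4\log\Lambda)$ rounds, where $\Lambda=\log(4mn/\epsilon)$.*

*Proof* There are $T=O(L^4/\epsilon)$ iterations. Each uses $O(\log L)$ rounds, since one round gives one value of $\psi'$.

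Consider the final state. By Lemma 5, $G'-2\eta\le(1-\tau)(G-2\eta)$ in every iteration, with $\tau\ge\theta$. Hence
$$G\le2\eta+3n(1-\theta)^T\le2\eta+3n\exp(-L)\le3\eta.$$

The vector $\hat x$ is feasible by (6) and Lemma 5(b). The vector $\hat y=\exp(\eta)q^\theta$ is feasible by Lemmas 5(e) and 2(iv), because $M^{1/k}\le\exp(L/k)=\exp(\eta)$.

Let $P=\mathbf e^t\hat y$, so that $P\ge1$ by (2). Since $\theta\le1/k\le\eta$,
$$(1-\eta)\exp(-\eta)P\le\Big(1-\frac1k\Big)\mathbf e^tp+\frac1k\,\mathbf e^ty\le G+W\le W+3\eta P.$$
Thus $W\ge(1-5\eta)P$. Now (6) gives $\mathrm{val}(\bar x)\ge(1-8\eta)P$, and so
$$\mathrm{val}(\hat x)\ge(1-9\eta)P\ge(1-\epsilon)P.\qquad\square$$

## 3. Applications to Spectrum Auctions

### 3.1. Solving the Constraint Generation Problem

For model (1), demand is found by sorting. This is the structure behind the zonotope argument of [15] and the separation algorithm for Queyranne's scheduling polyhedron [17].

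**LEMMA 6.** *Let $u(S)=h(b(S))$, where $b\ge0$ and $h:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is convex with $h(0)=0$. Let $\phi=\{j:b_j>0\}$. Then $u$ is supermodular. For every $q\in\mathbb R^n$, the set $D(q)\cap\phi$ is an initial segment of $\phi$ sorted by increasing $q_j/b_j$.*

*Proof* By convexity, the increment $h(b(S)+b_j)-h(b(S))$ is non-decreasing in $S$, so $u$ is supermodular.

Let $S=D(q)$, and let $t$ be the right derivative of $h$ at $b(S)$. For $j\in S\cap\phi$, the minimality of $S$ gives
$$q_j<h(b(S))-h(b(S)-b_j)\le tb_j.$$
For $j\in\phi\setminus S$, the optimality of $S$ gives
$$q_j\ge h(b(S)+b_j)-h(b(S))\ge tb_j.$$
Hence $S\cap\phi=\{j\in\phi:q_j/b_j<t\}$. □

Write $\tilde u_i(S)=\mu_iv(S\cap\phi_i)^2$ for the synergy part of (1).

**THEOREM 2.** *In model (1), the constraint generation problem can be solved exactly in $O(N+n\log n)$ time. For $m=n$, this is $O(n^2)$.*

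*Proof* With $q=y-v$, we must maximise $\tilde u_i(S)-q(S)$ over $i$ and $S$. The order in Lemma 6 is that of $q_j/v_j$, which is the same for all bidders. Sort the objects once. Then scan them in order, appending each to the lists of the bidders interested in it. This sorts every $\phi_i$ in $O(N)$ further time.

Inside $\phi_i$, the best initial segment is found from running sums. Outside $\phi_i$, it is optimal to take the objects with $q_j<0$. Their contribution is the total over all objects with $q_j<0$, computed once, minus the part belonging to $\phi_i$. Each bidder thus takes $O(1+|\phi_i|)$ time, and only the best subset is written out. □

### 3.2. Solving the LP Relaxation

**THEOREM 3.** *Let $0<\epsilon<1$ and $\Lambda=\log(4mn/\epsilon)$.*

(i) *In model (1), an $\epsilon$-optimal pair can be computed deterministically in*
$$O\big((N+n\log n)\,\epsilon^{-1}\Lambda^4\log\Lambda\big)$$
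*time and $O(N)$ space.*

(ii) *Let $u_i(S)=h_i(b_i(S))$, where $h_i$ and $b_i$ are as in Lemma 6 and each $h_i$ can be evaluated in constant time. Put $\phi_i=\{j:b_{ij}>0\}$ and $N=n+m+\sum_i|\phi_i|$. Then an $\epsilon$-optimal pair can be computed deterministically in $O(N\epsilon^{-1}\Lambda^5\log\Lambda)$ time and $O(N)$ space.*

*In both cases, the primal solution is represented by one chain of subsets per bidder, together with singletons in case (i).*

*Proof* We begin with (ii). For $q>0$, Lemma 6 shows that every set in the chain of bidder $i$ is an initial segment of $\phi_i$ sorted by $q_j/b_{ij}$. The chain is therefore read off from the upper concave envelope of the $|\phi_i|+1$ points $(q(S),u_i(S))$, with $S$ an initial segment. These points are already sorted by their first coordinate, so one linear scan finds the envelope. A round, including the computation of $X(q)$, costs $O(N\Lambda)$ time.

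Instead of $\bar x$, we store its marginals $\sum_{S\ni j}\bar x_{iS}$ for $j\in\phi_i$. These are updated in $O(N)$ time per iteration. Let $z_{ij}$ be the resulting marginals of $\hat x$. For each bidder, output the non-empty level sets $\{j:z_{ij}>t\}$, $t>0$, each weighted by the length of the interval of $t$ on which it occurs.

This solution has the same load as $\hat x$. Its value is at least $\mathrm{val}(\hat x)$ by a standard property of the Lovász extension [13]: for a supermodular function vanishing on $\emptyset$, the level sets give the largest value among all non-negative weightings of subsets with given marginals. Theorem 1 now proves (ii).

For (i), apply the same procedure to the valuations $\tilde u_i$, taking the zero pair if they all vanish. The sorting is shared as in Theorem 2, so a round costs $O(N+n\log n)$ time. Let $(x,y)$ be the pair obtained. Then $y+v$ is dual feasible for (1). Fill the unused capacity of each object $j$ with a bid on $\{j\}$. The resulting primal solution has value at least
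$$v(\mathcal N)+(1-\epsilon)\mathbf e^ty\ge(1-\epsilon)\mathbf e^t(y+v).\qquad\square$$

A comparable bound for exact solution would be a breakthrough in linear programming, because model (1) contains every explicit set packing LP. To see this, take non-empty sets $S_l$ with values $c_l\in(0,1]$, and put $v=\mathbf e$. Introduce a bidder with $\phi=\{j\}$ and $\mu=1$ for each object. Introduce also a bidder with $\phi=S_l$ and $\mu=(|S_l|+c_l)/|S_l|^2$ for each set.

The singleton bidders force $y\ge2\mathbf e$. This implies the constraints for proper subsets of $S_l$, since $\mu(|S_l|-1)\le1$. With $y=2\mathbf e+y'$, the dual therefore reduces to $y'\ge0$ and $y'(S_l)\ge c_l$, which is the dual of the given packing LP. Průša and Werner [16] show that general linear programming reduces in nearly linear time to such relaxations.

### 3.3. Finding Set Packings

The fractional solution can be rounded within the same time bound. The factor two below is due to Abraham et al. [1], and we implement the rounding with the exponential clocks of Buchbinder et al. [4].

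**COROLLARY 1.** *In model (1), $O(N)$ further operations, including $m$ exponential samples, give a packing whose expected payoff is at least $(1-\epsilon)/2$ times the upper bound computed in Theorem 3(i).*

*Proof* Let $(x,y)$ be the pair computed for the valuations $\tilde u_i$, and let $z_{ij}$ be the marginals of $x$. Draw independent standard exponential variables $E_1,\dots,E_m$. Give object $j$ to the bidder minimising $E_i/z_{ij}$ among those with $z_{ij}>0$, or to any bidder if there is none.

If $z_{ij},z_{ij'}>0$, then bidder $i$ receives both $j$ and $j'$ with probability
$$\Big(\sum_{i'}\max\Big\{\frac{z_{i'j}}{z_{ij}},\frac{z_{i'j'}}{z_{ij'}}\Big\}\Big)^{-1}\ge\Big(\frac1{z_{ij}}+\frac1{z_{ij'}}\Big)^{-1}\ge\frac12\min\{z_{ij},z_{ij'}\}.$$
The value of $x$ under the $\tilde u_i$ is at most $\sum_i\mu_i\sum_{j,j'\in\phi_i}v_jv_{j'}\min\{z_{ij},z_{ij'}\}$. So the expected synergy is at least $(1-\epsilon)\mathbf e^ty/2$. Every object is allocated, so the additive payoff $v(\mathcal N)$ is collected in full. □

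## 4. Conclusion

For non-negative supermodular bids, the LP relaxation of the CSPP can be solved to relative accuracy $\epsilon$ in $\tilde O(1/\epsilon)$ rounds of demand chain queries. In spectrum auctions with quadratic synergies, each round takes nearly linear time. This gives a deterministic $\tilde O(N/\epsilon)$ algorithm, matching up to logarithmic factors the rate of [2, 6] for packing LPs whose columns are listed explicitly.

We have not optimised the constants or the logarithmic factors, and we report no numerical tests. It remains open whether the dependence on $\epsilon$ is optimal for these queries. It would also be interesting to obtain a similar rate for payoffs that are not supermodular, such as those of the coalitional skill games in [15], where demand need not be monotone in the prices.
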